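# The Price of Dwell Time in Open Multi-agent Systems over Signed Digraphs: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much disagreement an open multi-agent system must accumulate when a newcomer takes the lead. A group of $N$ single integrators rests at zero and is to be brought, up to signs, to the state of a new root agent. The interactions may be any unweighted, weakly connected signed digraphs, each held for at least a time $\tau$. We prove that the least integral of the squared edge states is of order $(1+\min\{\tau,\ln N\})^{1/3}$. For a single mode the optimum is thus of order $(\ln N)^{1/3}$, against $\sqrt{\ln N}$ for acyclic digraphs, $\sqrt N$ for directed trees and $N$ for undirected groups. In a single mode, the same cube root governs arrivals that shift a bipartite consensus while preserving its two camps, and sign changes on edges leaving one agent that lead to trivial consensus. Hence the jump of the standard edge Lyapunov function at such events cannot be bounded independently of the network size, whichever digraphs are used.

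**Index Terms.** Open multi-agent systems, signed networks, edge agreement, dwell time, fundamental limitations.

## I. Introduction

When an agent joins a synchronized network and becomes its leader, every other agent has to move. Under diffusive coupling, an agent moves only while it disagrees with a neighbor. Some disagreement is therefore unavoidable, whether it represents spacing errors in a formation or tension in a social group. We ask how small it can be made by a good choice of interactions.

Open multi-agent systems (OMAS) have been studied through gossip models [1], dedicated stability notions [2], and switched systems of varying dimension [3]. Sekercioglu, Fontan and Dimarogonas [4] treat OMAS over directed signed graphs, in the sense of [5], with several leader groups; see also [6]. They construct strict Lyapunov functions in edge coordinates and deduce practical stability under an average dwell-time condition. The resulting bound depends on a constant that measures the jump of the Lyapunov function at a switch. How small this constant can be in a large network is not addressed there.

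Quadratic measures of disagreement have a literature of their own. Scaling laws are known for spatially invariant networks [7], and square-root laws for directed paths [8], [9]. For a given digraph, closed-form expressions are derived in [10], where it is also shown that single integrators with a normal Laplacian perform like their undirected counterpart. Resistance bounds for strongly connected digraphs appear in [11], and limits on leader-following in bounded-degree networks in [12]. The total $s$-energy of [13] is a related sum over edges and times, studied in the worst case over switching graphs. To our knowledge, the best case over all digraphs has not been determined, nor shown to grow with the number of agents.

In this paper we determine it up to absolute constants, for unweighted and weakly connected modes as in [4]. If $N$ agents start at zero and every mode lasts at least $\tau$, the least accumulated error is of order $(1+\min\{\tau,\ln N\})^{1/3}$. Slow switching, which is used to certify stability, thus has a price. The lower bound allows arbitrary signs, degrees and additional leader groups, and it is attained with cooperative edges only. For a single mode, we extend it to certain arrivals of agents that are not roots and to certain sign changes.

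The lower bound rests on a variance inequality for the random walk on the lifted graph of [14]. It shows that holding an agent at an intermediate value for a time $W$ costs at least of order $\sqrt W$, on every unweighted digraph. A ranking argument shows that moving $N$ agents, each within a time $W$, costs at least of order $(\ln N)/W$. The cube root is the balance between the two.

## II. Preliminaries

*Notation:* $|\cdot|$ is the Euclidean norm, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. All constants in $O(\cdot)$ are absolute, and $A\asymp B$ means that $A=O(B)$ and $B=O(A)$.

### A. Signed digraphs

A signed digraph on the nodes $\nu_0,\dots,\nu_N$ is given by its adjacency matrix $[a_{ij}]$, with $a_{ii}=0$. If $a_{ij}\ne0$, there is an edge from $\nu_j$ to $\nu_i$. We then say that $\nu_i$ *listens to* $\nu_j$ and write $j\in\mathcal N_i$. A *root* listens to nobody. The digraph is *weakly connected* if it is connected when directions are ignored. It is *structurally balanced* if there are $d_i\in\{\pm1\}$ such that every edge has the sign $d_id_j$. The change of variables $x_i\mapsto d_ix_i$ then makes all edges cooperative [5].

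### B. Edge states and Lyapunov functions

In each mode the agents obey

$$\dot x_i=-\sum_{j\in\mathcal N_i}e_{ij},\qquad e_{ij}=x_i-a_{ij}x_j. \tag{1}$$

The vector $e$ collects the edge states $e_{ij}$, a two-way link counting as two edges. It satisfies $\dot e=-L_ee$, where $L_e$ is the signed edge Laplacian.

The synchronization error $\bar e$ of [4] is obtained from $e$ by removing its component in the generalized null space of $L_e$. In particular, $\bar e=e$ along any solution of a fixed mode with $e\to0$. The Lyapunov function of [4], with the choice $Q=I$ made in its stability proof, is a quadratic form $V=\frac12\bar e^\top P\bar e$ such that

$$\dot V=-\tfrac12|\bar e|^2 \tag{2}$$

within a mode. At a switching instant $t_l$, that proof uses an estimate

$$V(t_l^+)\le\Omega\,V(t_l^-)+\Theta. \tag{3}$$

## III. Model and Problem Formulation

At time $0$ the newcomer $\nu_0$ joins $N\ge2$ agents in trivial consensus:

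$$x_0(0)=1,\qquad x_1(0)=\dots=x_N(0)=0. \tag{4}$$

**Assumption 1.** In every mode, $a_{ij}\in\{0,\pm1\}$ and $a_{ij}a_{ji}\ge0$, the digraph is weakly connected, and $\nu_0$ is a root.

**Definition 1.** Let $\tau\in(0,\infty]$. A *handover with dwell time $\tau$* is a sequence of modes satisfying Assumption 1, starting at time $0$ and each lasting at least $\tau$, under which the solution of (1), (4) satisfies $|x_i(t)|\to1$ for all $i$. For $\tau=\infty$ there is a single mode. The *cost* of the handover is

$$J=\int_0^\infty|e(t)|^2\,dt,$$

and $J^*(N,\tau)$ is the infimum of the costs.

Our objective is to determine $J^*(N,\tau)$. The cost of a set of edges means their contribution to $J$.

**Remark 1.** With a gain $k_1$ in (1) and $x_0(0)=\delta$, the least cost is $\delta^2k_1^{-1}J^*(N,k_1\tau)$. A group in bipartite consensus, $x_i=d_ic$, is also covered if all edges of all modes have the signs $d_id_j$. It suffices to use the variables $d_ix_i-c$, since our constructions have only cooperative edges.

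## IV. A Variance Inequality for Directed Signed Laplacians

In this section we fix one mode satisfying Assumption 1, and $x$ is the solution of (1), (4). All functions of time are extended by zero to $t<0$.

Following the lifting of [14], consider the nodes $(i,\varsigma)$ with $\varsigma=\pm$. Let $X$ be the continuous-time walk that jumps from $(i,\varsigma)$ to $(j,a_{ij}\varsigma)$ at rate one for each $j\in\mathcal N_i$. We write $k\to l$ for the possible jumps and $p_s(k,l)$ for the transition probabilities. The nodes $(0,\pm)$ are absorbing, so the functions

$$F_k^\pm(t)=\mathbb P_k\big(X_t=(0,\pm)\big)$$

are nondecreasing. By the backward equation, $F_k^+-F_k^-=\varsigma x_i$ for $k=(i,\varsigma)$.

Let $f$ be one of $F^+$, $F^-$ and $F^+-F^-$, and put $\Gamma^f_k=\sum_{l:k\to l}(f_l-f_k)^2$. For fixed $t\ge0$, the process $M_s=f_{X_{s\wedge t}}(t-s\wedge t)$ is a bounded martingale. Dynkin's formula for $f^2$ gives, for every stopping time $T$,

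$$\operatorname{Var}_k(M_T)=\mathbb E_k\int_0^T\Gamma^f_{X_s}(t-s)\,ds. \tag{5}$$

For the three choices of $f$ we write $\Gamma^+,\Gamma^-,\Gamma$, and we denote the value of (5) at $T=\infty$ by $v_k^+(t),v_k^-(t),v_k(t)$. Then

$$v_k^\pm=F_k^\pm(1-F_k^\pm),\qquad v_k=v_k^++v_k^-+2F_k^+F_k^-,\qquad \sum_k\Gamma_k=2|e|^2. \tag{6}$$

Fix $W>0$, and let $\zeta$ be an exponential time of mean $W$, independent of $X$. With $\rho_k$ the hitting time of $k$, define the *escape rate*

$$\beta_k=\sum_{l:k\to l}\mathbb P_l(\zeta<\rho_k).$$

A node with a small escape rate produces only a small share of the variance of the walk started there. More precisely, we have the following.

**Lemma 1.** Let $f=F^+$ or $f=F^-$, and put

$$u_k(t)=\mathbb E_k\int_0^\zeta\Gamma^f_{X_s}(t-s)\,ds,\qquad u_k^\circ(t)=\int_0^\infty \exp(-s/W)\,p_s(k,k)\,\Gamma^f_k(t-s)\,ds.$$

Then $u_k^\circ(t)\le2\beta_ku_k(t)$ for all $k$ and $t$.

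*Proof.* We may assume that $k$ is not absorbing and that $t\ge0$. Write $\rho=\rho_k$. For $k\to l$ let

$$S_l(t)=\mathbb E_l\big(M_{\rho\wedge\zeta}-f_k(t)\big)^2,\qquad S=\sum_{l:k\to l}S_l.$$

On $\{\rho<\zeta\}$ we have $M_\rho\le f_k(t)$. Indeed, if $\rho\le t$ then $M_\rho=f_k(t-\rho)$. If $t<\rho<\infty$, the walk is not absorbed at time $t$, so $M_\rho=0$. Optional stopping and the Cauchy–Schwarz inequality give

$$f_l(t)-f_k(t)\le\mathbb E_l\big[(M_\zeta-f_k(t))\mathbf 1_{\zeta<\rho}\big]\le\sqrt{\mathbb P_l(\zeta<\rho)\,S_l(t)}.$$

Hence the positive differences $f_l-f_k$ sum to at most $\sqrt{\beta_kS}$. Since $\sum_{l:k\to l}(f_l-f_k)=\dot f_k\ge0$, so do the absolute values of the negative ones. Therefore

$$\Gamma_k^f(t)\le2\beta_kS(t). \tag{7}$$

By (5),

$$S(t)=\Gamma_k^f(t)+\sum_{l:k\to l}\mathbb E_l\int_0^{\rho\wedge\zeta}\Gamma^f_{X_s}(t-s)\,ds.$$

Split the walk started at $k$ into its stays at $k$ and its excursions. During a stay, an excursion through each $l$ starts at rate one, and $\zeta$ is memoryless. Thus

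$$u_k(t)=\int_0^t\exp(-s/W)\,p_s(k,k)\,S(t-s)\,ds,$$

and (7) completes the proof. ∎

**Theorem 1.** Let $J_\tau=\int_0^\tau|e|^2dt$. For every lifted node $i$ and every interval $I\subset(-\infty,\tau]$ of length $W$,

$$\int_Iv_i(t)\,dt\le32\sqrt W\,J_\tau. \tag{8}$$

*Proof.* Let $b=1/(4\sqrt W)$, and call $k$ *sticky* if $\beta_k\le b$. Run two independent Poisson clocks beside the walk started at $i$. When the first, of rate $b$, rings, the current node is marked if it is sticky. When the second, of rate $1/W$, rings, all marks are erased. Initially there are no marks. We split the integral (5), with $T=\infty$, according to whether the current node is marked.

*Marked part.* Let $f=F^\pm$. If the current node is marked, it received a mark at some earlier time $r$, with no erasure since. By Lemma 1 and the Markov property, the marked part is at most

$$
\begin{aligned}
b\sum_{k\text{ sticky}}\int_0^\infty p_r(i,k)\,u_k^\circ(t-r)\,dr
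&\le2b^2\int_0^\infty\sum_kp_r(i,k)\,u_k(t-r)\,dr\\
&=2b^2\int_0^\infty\!\!\int_r^\infty\exp\Big(\frac{r-s}W\Big)\,\mathbb E_i\Gamma^\pm_{X_s}(t-s)\,ds\,dr\\
&\le2b^2W\,v_i^\pm(t)=\tfrac18v_i^\pm(t).
\end{aligned}
$$

Since $\Gamma\le2\Gamma^++2\Gamma^-$ and $v^++v^-\le v$, the marked part of $v_i(t)$ is at most $v_i(t)/4$. Let $\tilde p_s(k)$ be the probability that $X_s=k$ and $k$ is unmarked at time $s$. Then

$$v_i(t)\le2\sum_k\int_0^\infty\tilde p_s(k)\,\Gamma_k(t-s)\,ds. \tag{9}$$

*Unmarked part.* From any stopping time until the next erasure, the expected unmarked time spent at $k$ is at most $1/b$. If $k$ is sticky, this holds because it becomes marked at rate $b$ during that time, and can do so only once. If $k$ is not sticky, excursions that fail to return before the erasure start at rate $\beta_k>b$, and there is at most one of them.

A time interval of length $W$ contains one erasure on average. Applying the preceding bound at its start and at each erasure in it, we see that the integral of $\tilde p_s(k)$ over any such interval is at most $2/b=8\sqrt W$.

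Now integrate (9) over $t\in I$ and substitute $r=t-s\le\tau$. By (6),

$$\int_Iv_i\le16\sqrt W\sum_k\int_0^\tau\Gamma_k(r)\,dr=32\sqrt W\,J_\tau.\qquad∎$$

## V. Main Results

**Theorem 2.** For all $N\ge2$ and $\tau\in(0,\infty]$, the least cost of a handover satisfies

$$J^*(N,\tau)\asymp\big(1+\min\{\tau,\ln N\}\big)^{1/3}.$$

This order is attained with finitely many modes, all of them cooperative.

We prove the lower bound in Section V-A and the upper bound in Section V-B. Section V-C treats other switching events.

### A. Lower bound

For $\tau\ge1$, the cost is incurred already in the first mode.

**Proposition 1.** For every mode satisfying Assumption 1 and every finite $\tau\ge1$, the solution of (1), (4) satisfies

$$J_\tau\ge2^{-11}\min\{\tau,\ln N\}^{1/3}.$$

*Proof.* Some agent listens to $\nu_0$, so $J_\tau>0$. Take $W=2^{20}J_\tau^2$. By (8), the mean of each $v_k$ over any window $[t-W,t]$ with $t\le\tau$ is at most $1/32$. Define the moving averages

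$$z_i(t)=\frac1W\int_{t-W}^tx_i(s)\,ds.$$

For $i\ge1$ they satisfy (1).

*Step 1: all agents cross quickly.* We claim that, for $t\le\tau$,

$$\tfrac14\le|z_i(t)|\le\tfrac34\quad\Longrightarrow\quad\frac d{dt}|z_i(t)|\ge\frac1{2W}. \tag{10}$$

By symmetry assume $z_i(t)>0$, and let $F=F^+_{(i,+)}$. Since $2F-1\le x_i\le F$, the mean $\bar F$ of $F$ over the window lies in $[\frac14,\frac78]$. The mean of $F(1-F)$ is at most $\frac1{32}$ and $F$ is nondecreasing, so

$$(1-F(t))\,\bar F\le\tfrac1{32},\qquad F(t-W)\,(1-\bar F)\le\tfrac1{32}.$$

Hence $F(t)\ge\frac78$ and $F(t-W)\le\frac14$. It follows that $W\dot z_i(t)=x_i(t)-x_i(t-W)\ge\frac34-\frac14$, which proves (10).

*Step 2: the cost of one crossing.* Let $\mu_i$ be the first time in $[0,\tau]$ at which $|z_i|=\frac12$, with $\mu_i=\infty$ if there is none. Since $|z_i|\le z_0$, we may number the agents so that $\mu_0\le\mu_1\le\dots\le\mu_N$.

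Let $k\ge1$ with $\mu_k<\infty$, and put $\eta_j=(|z_j(\mu_k)|-\frac12)_+$ for $j\in\mathcal N_k$. By (1) and (10), $\sum_j\eta_j\ge1/(2W)$. If $\eta_j>0$, then $j<k$, so there are at most $k$ such indices. For each of them, (10) gives

$$\eta_j\ge\frac{\min\{W/2,\ \mu_k-\mu_{k-1}\}}{2W}.$$

The mean of $e_{kj}$ over $[\mu_k-W,\mu_k]$ has absolute value at least $\eta_j$. By Jensen's inequality,

$$\sum_{j\in\mathcal N_k}\int_0^\tau e_{kj}^2\,dt\ \ge\ W\sum_j\eta_j^2\ \ge\ \frac1{4W}\max\Big\{\frac1k,\ \min\{W/2,\ \mu_k-\mu_{k-1}\}\Big\}. \tag{11}$$

*Step 3: the case $\mu_N<\infty$.* Summing (11) over $k$ gives

$$J_\tau\ge\frac{\ln N}{4W}. \tag{12}$$

Thus $J_\tau^3\ge2^{-22}\ln N$, which suffices.

*Step 4: the case $\mu_N=\infty$.* We show that

$$\tau\le\tfrac52W+8J_\tau+16WJ_\tau. \tag{13}$$

We may assume $\tau>W/2$, so that $\mu_0=W/2$. The finite $\mu_k$ cut $[W/2,\tau]$ into intervals. Call an interval *long* if its length is at least $2W$, and *short* otherwise. By (11), the short intervals that end at some $\mu_k$ have total length at most $16WJ_\tau$. There is at most one other short interval.

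Let $t$ lie in a long interval, at distance at least $W/2$ from both ends. By (10), the agents with $\mu_j<t$ have $|z_j(t)|\ge\frac34$, and the others have $|z_j(t)|\le\frac14$. The first set contains $\nu_0$ and the second contains $\nu_N$. By weak connectivity an edge joins the two sets, so the mean of $|e|^2$ over $[t-W,t]$ is at least $\frac14$.

These times $t$ fill at least half of each long interval, and the integral of this mean over $t\le\tau$ is at most $J_\tau$. The long intervals therefore have total length at most $8J_\tau$. This proves (13).

If $J_\tau<2^{-11}\tau^{1/3}$, then $W<\tau^{2/3}/4$. Since $\tau\ge1$, the right side of (13) is then less than $(\frac58+2^{-8}+2^{-9})\tau<\tau$, a contradiction. ∎

For short dwell times we use the following.

**Lemma 2.** Every handover costs at least $\frac12$.

*Proof.* Let $y_0\ge\dots\ge y_N$ be the values $|x_i|$ in decreasing order. Put $\Delta_k=y_k-y_{k+1}$ for $0\le k<N$, $\Delta_{-1}=\Delta_N=0$, and $\Psi=\frac12\sum_k\Delta_k^2$. The trajectories are piecewise analytic, so outside a discrete set of times

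$$\dot\Psi=\sum_k\dot y_k(\Delta_k-\Delta_{k-1}).$$

Each edge into the agent of rank $k$ contributes to $\dot y_k$ a term $\eta=\pm y_l-y_k$, and $\eta^2$ is its squared edge state. If $\eta>0$ then $\eta\ge\Delta_{k-1}$, and if $\eta<0$ then $-\eta\ge\Delta_k$. In both cases $\eta(\Delta_k-\Delta_{k-1})\ge-\eta^2$. Hence $\dot\Psi\ge-|e|^2$, while $\Psi(0)=\frac12$ and $\Psi\to0$. ∎

Proposition 1 and Lemma 2 give the lower bound of Theorem 2. Letting $\tau\to\infty$ in Proposition 1, we also obtain, for every mode satisfying Assumption 1,

$$\int_0^\infty|e|^2dt\ge2^{-11}(\ln N)^{1/3}. \tag{14}$$

### B. Upper bound

All edges in this subsection are cooperative, so all states remain in $[0,1]$. We use two building blocks. The first lets many agents follow a slow one cheaply, and the second produces a slow agent.

A *funnel* arranges $m$ agents in layers of sizes $1,2,4,\dots$, the last layer being possibly incomplete. The agent in layer $0$ is the *head*. Every other agent listens exactly to the whole preceding layer.

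**Lemma 3.**

1. If the agents of a funnel start at a common state and the head has trajectory $w$, then the internal edges cost at most $2\log_2m\int_0^T\dot w^2dt$ on $[0,T]$.
2. If the head listens only to one root during a time $6\ell$, where $\ell$ is an integer, then all agents of the funnel end within $2^{-\ell}$ of that root.

*Proof.* The agents of layer $k$ share a state $w_k$, with $\dot w_k=2^{k-1}(w_{k-1}-w_k)$. At most $2^{2k-1}$ edges enter this layer, so their squared states sum to at most $2\dot w_k^2$. Moreover, $\dot w_k$ is the convolution of $\dot w_{k-1}$ with a probability density on $[0,\infty)$, so $\int_0^T\dot w_k^2\le\int_0^T\dot w^2$. There are $\lfloor\log_2m\rfloor$ such layers, which proves the first claim.

The walk started at any agent of the funnel reaches the root in expected time at most $1+\sum_{k\ge1}2^{1-k}=3$. By Markov's inequality, it fails to do so within time $6$ with probability at most $\frac12$. The Markov property gives the second claim. ∎

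A *filter* is an undirected path of $g$ agents, initially at $0$, whose first agent also listens to $\nu_0$.

**Lemma 4.** The edges into the agents of a filter cost at most $g$. The state $w$ of its last agent satisfies

$$0\le\dot w\le3/g^2,\qquad w\to1,\qquad 1-w(g^3)\le2/g^2.$$

*Proof.* The vector $\xi$ with entries $1-x_i$ obeys $\dot\xi=-K\xi$, where $K$ is symmetric and $\xi^\top K\xi=\xi_1^2+\sum_{i<g}(\xi_{i+1}-\xi_i)^2$. The squared edge states sum to at most $2\xi^\top K\xi=-\frac d{dt}|\xi|^2$, and $|\xi(0)|^2=g$.

The matrix $K$ is tridiagonal, with $\det K=1$ and $(K^{-1})_{ij}=i\wedge j$. Let $\kappa_1\le\dots\le\kappa_g$ be its eigenvalues. The transfer function from $x_0$ to $w$ is

$$\frac1{\det(\lambda I+K)}=\prod_k\frac{\kappa_k}{\lambda+\kappa_k}.$$

So $w$ is the distribution function of a sum of independent exponential variables with rates $\kappa_k$, a classical fact about birth–death chains [15]. Its density is at most $\kappa_1$, and the test vector $(1,2,\dots,g)$ gives $\kappa_1\le3/g^2$. The sum has mean $\operatorname{tr}K^{-1}\le g^2$, hence second moment at most $2g^4$. Markov's inequality gives the last claim. ∎

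*A single mode.* Take a filter of $g\le N$ agents, and make its last agent the head of a funnel containing all remaining agents. Since $\int\dot w^2\le3/g^2$, this is a handover with

$$J\le g+\frac{6\log_2N}{g^2}. \tag{15}$$

The choice $g=\lceil(\ln N)^{1/3}\rceil$ gives the upper bound of Theorem 2 when $\tau\ge\ln N$, and also when $N$ is bounded. Since $J^*$ is nondecreasing in $\tau$, the next statement completes the proof of the theorem.

**Proposition 2.** There is an absolute $N_0$ such that, for $N\ge N_0$ and $1\le\tau\le\ln N$, some handover with dwell time $\tau$ and finitely many cooperative modes costs $O(\tau^{1/3})$.

*Proof.* One agent, the *anchor*, is kept as a root at $0$ until the last mode. Agents not yet used listen only to the anchor. They stay at $0$ and cost nothing.

An *$n$-ladder of width $h$* consists of $n+1$ roots, called *rungs*, and $n$ *connectors*. Rung $0$ is the anchor, rung $n$ is $\nu_0$, and the states of consecutive rungs differ by at most $h$. Each of the $n$ gaps between consecutive rungs has one connector, which listens to both of them. A connector approaches the midpoint of its gap at rate $2$. If it starts at distance $d$ from that midpoint, its two edges cost at most

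$$\tfrac12d^2+\tfrac12h^2T \tag{16}$$

over a time $T$. We build a coarse ladder, refine it repeatedly, and then use it to move the whole group.

*Step 1: the first ladder.* Let $g=\lceil3\tau^{1/3}\rceil$. The first mode lasts $g^3\ge\tau$. It consists of a filter of $g$ agents, followed by a directed path of $2g^3$ agents. One further agent listens to the end of the path and to the anchor, so the mode is weakly connected.

On the path, the difference between an agent and its predecessor equals the velocity of that agent. This velocity is the convolution of $\dot w$ with a probability density, so it lies in $[0,3/g^2]$. Each path edge therefore costs at most $3/g^2$, and the path costs at most $6g$.

Throughout the mode, the state of the last path agent is at most the probability that a sum of $2g^3$ independent unit exponentials is at most $g^3$. By Chebyshev's inequality this is at most $2/g^3$. The two edges of the further agent thus cost at most $8/g^3$, and the whole mode costs $O(g)$.

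At time $g^3$, by these bounds and Lemma 4, the states leave no gap longer than $3/g^2$ in $[0,1]$. Put $n_0=\lfloor g^2/8\rfloor\ge1$. For $1\le k<2n_0$, choose an agent with state in $\big(\frac{k-1}{2n_0},\frac k{2n_0}\big)$. Taking those with even $k$ as rungs and the others as connectors gives an $n_0$-ladder of width $3/(2n_0)$. The first terms of (16) for these connectors sum to $O(1)$.

Each of the other $O(g^3)$ agents used so far listens only to its nearest rung until the last mode. Together they cost $O(g^3/n_0^2)=O(1)$.

*Step 2: refinement.* Stage $j=0,1,\dots$ starts with an $n$-ladder of width $h\le6/n$, where $n=2^jn_0$, and ends with a $2n$-ladder. Set

$$q=\lceil g^{1/2}2^{2j/3}\rceil,\qquad r=\lceil2^{5j/6}\rceil\le n,\qquad\theta=\tau+6\lceil\log_2n\rceil.$$

The stage consists of $r$ modes of duration $\theta$, during which the ladder is kept.

Divide the gaps into at most $q$ blocks of at most $\lceil n/q\rceil$ consecutive gaps. For each block, form a funnel of unused agents, two for each of its gaps, and choose a rung $k$ of the block. In the $s$th mode of the stage, the head listens only to rung $\lfloor sk/r\rfloor$. Every mode is weakly connected.

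Successive targets of a head differ by at most $(n/r+1)h\le12/r$. Its distance to the target shrinks by at least half during each mode, so it never exceeds $24/r$. The integral of its squared velocity over the stage is therefore $O(1/r)$. By Lemma 3, each funnel, including the edge into its head, costs $O(\ln(2n)/r)$, and its agents end within $1/n$ of rung $k$.

At the end of the stage, each connector is within $\exp(-2\theta)\le n^{-2}$ of its midpoint. Turn the connectors into rungs. The new width is at most $h/2+n^{-2}$, so the product of the width and the number of gaps increases by at most $2/n$. Over all stages this product stays below $\frac32+4/n_0\le6$, as required.

The agents of each funnel now become the connectors of the new gaps in their block. Each starts within $O(1/q+1/n)$ of its midpoint, and we charge its first term in (16) to the present stage. The total charge for the stage is

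$$O\Big(\frac{r\theta}n+\frac{q\ln(2n)}r+\frac n{q^2}+\frac1n\Big).$$

Since $n\asymp2^jg^2$ and $\theta\le g^3+O(\ln(2n))$, this is $O\big(g(1+j)2^{-j/6}\big)$. The sum over all stages is $O(g)$.

*Step 3: the last mode.* Stop as soon as $n\ge\ln N$. Since $g\le4(\ln N)^{1/3}$, we then have $n\le2\ln N$, and the number of agents used is $m=O(n+g^3)=O(\ln N)$. For $N\ge N_0$, enough agents were therefore available.

Arrange the used agents in a directed path in order of nonincreasing state, with $\nu_0$ first and the anchor last. Make the anchor the head of a funnel containing all unused agents. This mode has a directed spanning tree rooted at $\nu_0$, so all states tend to $1$.

The successive differences along the path satisfy $\dot\Delta_k=\Delta_{k-1}-\Delta_k$, with $\Delta_0=0$. They start in $[0,6/n]$ and hence remain there. Each is the velocity of an agent, so its integral is at most $1$. By Lemma 3, the last mode costs at most $(6m+12\log_2N)/n=O(1)$.

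The total cost is $O(g)=O(\tau^{1/3})$. ∎

**Remark 2.** The intermediate modes above have several roots, as allowed in [4]. In them $e$ differs from $\bar e$, and we count the full edge state $e$. The lower bound of Proposition 1 also applies to $\bar e$ if the first mode is structurally balanced and has a directed spanning tree.

**Remark 3.** Theorem 2 concerns a minimum dwell time. The handover built for $\tau=1$ has bounded cost and finitely many switches. It therefore meets any average dwell-time condition whose chatter bound is large enough, depending on $N$.

### C. Other switching events

We now drop (4) and the requirement that $\nu_0$ be a root.

**Theorem 3.** Let $N\ge2$ agents be in bipartite consensus, $x_i=d_ic$. At time $0$ the network switches to an unweighted mode, which is then kept. Assume one of the following.

1. A newcomer $\nu_0$ joins, with any state and with edges in either direction. All edges have the signs $d_id_j$ for some $d_0\in\{\pm1\}$, and $d_ix_i\to c+\delta$ for all $i$.
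2. Nobody joins. All edges whose sign differs from $d_id_j$ leave the same agent $\nu_\ell$, and $x\to0$. In this case put $\delta=c$.

Then

$$\int_0^\infty|e|^2dt\ge2^{-11}\delta^2(\ln N)^{1/3}.$$

For $N\ge5$, the bound is attained up to an absolute factor in both cases.

*Proof.* We may assume $\delta\ne0$ and $d_i=1$. In each case we find a cooperative digraph $\mathcal G'$ satisfying Assumption 1 whose edge states, when its root follows a signal $w$ and its other agents start at $0$, occur up to sign among the entries of $e$.

Let $e'$ be the edge state of $\mathcal G'$ under (4), and let hats denote Laplace transforms. The response to $w$ has transform $\lambda\hat w(\lambda)\hat e'(\lambda)$. It thus suffices to prove

$$|\lambda\hat w(\lambda)|\ge|\delta|\qquad(\operatorname{Re}\lambda>0). \tag{17}$$

Indeed, Plancherel's theorem on the lines $\operatorname{Re}\lambda=\epsilon$, with $\epsilon\downarrow0$, then gives $\int|e|^2\ge\delta^2\int|e'|^2$, and (14) applies. In $\mathcal G'$, the transfer function from the root to $\nu_j$ is $H_j(\lambda)=\mathbb E_j\exp(-\lambda\rho)$, where $\rho$ is the hitting time of the root.

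*Case 1.* Subtract $c$ from all states. Every agent is reachable from $\nu_0$, as it would otherwise stay at $0$. Obtain $\mathcal G'$ by deleting the edges into $\nu_0$, and let $w=x_0$. The equation of $\nu_0$ gives

$$\lambda\hat w(\lambda)=\frac{w(0)}{1+\sum_{j\in\mathcal N_0}(1-H_j(\lambda))/\lambda}.$$

Letting $\lambda\downarrow0$ yields $\delta=w(0)/(1+\sum_{j\in\mathcal N_0}\mathbb E_j\rho)$. Since $|1-H_j(\lambda)|\le|\lambda|\,\mathbb E_j\rho$, (17) follows.

*Case 2.* Obtain $\mathcal G'$ by adding a root and replacing each negative edge by a positive edge from that root to the same listener. Put $\xi_i=c-x_i$ and $w=2c-\xi_\ell$. On a negative edge, $x_i+x_\ell=w-\xi_i$. Hence $\xi$ is the response of $\mathcal G'$ to $w$. Since $\xi_i\to c\ne0$, every agent is reachable from the root. From $\hat w=2c/\lambda-H_\ell\hat w$ we get

$$\lambda\hat w(\lambda)=\frac{2c}{1+H_\ell(\lambda)},$$

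and $|H_\ell|\le1$ gives (17).

*Attainment.* In Case 1 use the digraph of (15). In Case 2, let three agents form a directed cycle, one edge of which changes sign. Their states tend to $0$ exponentially, independently of $N$, and their edges cost $O(c^2)$. Let one of them, with state $c-w$, take the place of $\nu_0$ in the digraph of (15) on the other $N-3$ agents. By Young's convolution inequality, the remaining edges cost at most $(\int|\dot w|)^2=O(c^2)$ times the bound (15). ∎

**Corollary 1.** Consider an event as in Theorem 3, with all edge states zero before it. For every Lyapunov function of [4] with $Q=I$, the constant in (3) satisfies

$$\Theta\ge2^{-12}\delta^2(\ln N)^{1/3}.$$

*Proof.* Before the event, $V=0$. After it $e\to0$, so $\bar e=e$, and (2) gives $V(0^+)=\frac12\int_0^\infty|e|^2dt$. ∎

## VI. Numerical Example

We compare the optimal order with what standard classes of digraphs achieve. The computation for trees is of the same kind as those in [8], [9], and is included for comparison.

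**Proposition 3.** Consider handovers with a single mode.

1. If all links among $\nu_1,\dots,\nu_N$ are two-way, the cost lies in $[N/2,N]$.
2. Over directed trees, the least cost is $N\binom{2N}N4^{-N}\sim\sqrt{N/\pi}$.
3. Over acyclic digraphs, the least cost is $\asymp\sqrt{\ln N}$.

*Proof.* The limit state is an equilibrium with entries $d_i=\pm1$. This forces $a_{ij}=d_id_j$ on all edges, so we may assume that they are cooperative.

In the first case, $-\frac d{dt}\sum_i(1-x_i)^2$ lies between $|e|^2$ and $2|e|^2$, and the claim follows by integration.

In a tree, an edge at depth $k+1$ has a state of modulus $t^k\exp(-t)/k!$, and thus the cost $\binom{2k}k2^{-2k-1}$. This decreases with $k$, so the directed path is optimal. Summing over $k<N$ gives the formula.

In an acyclic digraph, the walk spends expected time at most $1$ at each nonabsorbing node. Then (5) and (6) give $\int_0^\infty v_k\le2J$. Steps 1–3 in the proof of Proposition 1 therefore apply with $W=64J$ and $\tau$ large, and (12) gives $J^2\ge(\ln N)/256$. Conversely, by the formula for trees and Lemma 3, a directed path of $g=\lceil\ln N\rceil$ agents followed by a funnel costs $O(\sqrt g+(\ln N)/\sqrt g)$. ∎

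For $N=10^6$, these formulas give the following values.

| Mode after the arrival | Cost |
|---|---|
| Any undirected group | at least $500\,000$ |
| Best directed tree | about $564$ |
| Filter with $g=6$ followed by a funnel, by (15) | less than $10$ |

## VII. Conclusion

Over unweighted, weakly connected signed digraphs with minimum dwell time $\tau$, handing a group at rest over to a new leader has a least cost of order $(1+\min\{\tau,\ln N\})^{1/3}$. Antagonistic edges do not improve this order, whereas in a single mode directed cycles are needed to reach it. We have not optimized the constants. Two cases remain open: simultaneous sign changes on edges leaving different agents, which include the sign change of a two-way link, and average dwell time with a chatter bound independent of $N$.
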